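# Sensitivity Descent of the Hilbert–Schmidt Independence Criterion: Global Convergence, and Asymptotic Independence for Markov Label Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensitivity map of the Hilbert–Schmidt independence criterion (HSIC) tells each example how to move in order to lower the criterion. It has not been known whether following this field removes the dependence. The descent could stall, since HSIC is not convex. It could also drive HSIC to zero by inflating the data while the dependence survives. We address both issues for the Gaussian kernel on $\mathbb R^d$, in every dimension.

If the features have finite second moment and finite entropy given the label, the flow reduces HSIC at rate $O(t^{-d/(d+2)})$ for every bounded label kernel. Our main result is that, for compactly supported labels with a Markov kernel, the features also become asymptotically independent of the label: after any fixed noise with a density is added to them, however small, the best predictor of the label loses all its advantage. This covers categorical labels with the delta kernel and bounded real labels with the Laplace kernel. For any $n$ data points and a label kernel bounded by one, we also show that every local minimum of the empirical HSIC is at most $1/n$. Plain gradient descent, after one small random perturbation, reaches expected value $3/n$ in polynomially many steps.

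## 1 Introduction

Removing the dependence between a set of measurements and a nuisance variable is a recurring task in data analysis. The nuisance may be a sensor, a batch or a protected attribute. A common approach is to minimize HSIC (Gretton et al., 2005), which is smooth and has a closed-form estimate. Examples include fair learning (Pérez-Suay et al., 2017) and concept erasure (Akbari et al., 2026).

Pérez-Suay and Camps-Valls (2016) introduced the *sensitivity map* of HSIC, its derivative with respect to the examples. They treated it as a vector field and displaced data along it. Johnson et al. (2020) used the same field to unfold data. These uses assume that the field sees the dependence, and that moving along it changes the dependence itself and not only the value of the criterion. To our knowledge neither has been proved.

The closest theory concerns gradient flows of the maximum mean discrepancy (MMD). For smooth kernels, Arbel et al. (2019) obtained convergence under a condition on the trajectory. On the torus, Chizat et al. (2026) proved global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. Lin and Rigollet (2026) proved global convergence to the uniform measure on a closed manifold for a large class of smooth kernels, using entropy as a second Lyapunov function. The same entropy estimate appears earlier in the existence theory for two species of dislocations (Cannone et al., 2010; Garroni et al., 2018), and we use it too.

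The argument of Lin and Rigollet needs a spectral gap and an upper bound on the entropy, and $\mathbb R^d$ provides neither. There is also a more serious difference. On a compact space, a vanishing discrepancy implies weak convergence. On $\mathbb R^d$, any atomless $X$ satisfies $\mathrm{HSIC}(sX,Y)\to0$ as $s\to\infty$, even if $Y$ is a function of $X$. We call this *dilution*. The sensitivity field pushes examples with equal labels apart, and Section 4.1 shows that the flow does dilute some singular distributions.

Our contributions are the following.

- **The flow removes the dependence.** From any law with finite second moment and finite conditional entropy, HSIC tends to zero at a polynomial rate. For Markov label kernels on compact label spaces, the features become asymptotically independent of the label (Theorem 1). We show that persistent dependence would produce a self-similar expanding profile, and we exclude all such profiles by a maximum principle on the label space. The flow involves no added noise, confinement or annealing.

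- **Gradient descent converges globally on every data set.** No local minimum of the empirical HSIC exceeds $1/n$, which is its order of magnitude under independence. After one random perturbation, descent with a constant step size reaches that order in expectation at an explicit polynomial rate (Theorem 2). This includes the original setting, in which both variables move and both kernels are Gaussian. Under the hypotheses of Theorem 1(b), the transformation learned from a sample with a suitable schedule also removes the dependence on new examples (Corollary 3).

Section 2 sets up the flow and Section 3 states the results. Section 4 examines the hypotheses through examples, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 HSIC and its sensitivity field

Let $X\in\mathbb R^d$ be the features and let $Y$ be a label with law $P$. On the features we use $k(x-x')=e^{-|x-x'|^2/2}$. Other bandwidths follow by rescaling. On the labels we use a measurable positive definite kernel $l$ with $l(y,y)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_l$. The centered feature map is
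$$\psi_y=l(\cdot,y)-\mathbb E\,l(\cdot,Y),\qquad \|\psi_y\|\le2 .$$

### 2.1 The criterion and its derivative

With $(X',Y')$ an independent copy of $(X,Y)$, HSIC and its sensitivity field are
$$H=\mathbb E\big[\langle\psi_Y,\psi_{Y'}\rangle\,k(X-X')\big]\in[0,1],\qquad S(x,y)=2\,\mathbb E\big[\langle\psi_y,\psi_{Y'}\rangle\,\nabla k(x-X')\big].\tag{1}$$
For the empirical law of $n$ pairs $(x_i,y_i)$, $H$ is the usual estimate
$$F=n^{-2}\,\mathrm{Tr}(\mathbf K_x\mathbf H\mathbf K_y\mathbf H),$$
where $\mathbf K_x,\mathbf K_y$ are the kernel matrices and $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$. In that case $S(x_i,y_i)=n\,\partial F/\partial x_i$, which is the sensitivity map up to the factor $n$.

### 2.2 Sensitivity descent

The *sensitivity flow* is
$$\dot X_t=-S_t(X_t,Y),\tag{2}$$
where $S_t$ is computed from the law of $(X_t,Y)$. The right-hand side is Lipschitz in $L^2$, so there is a unique global solution. For each value of the label, the map $X_0\mapsto X_t$ is a diffeomorphism. With two classes, (2) is the gradient flow of a multiple of their squared MMD in which both classes move.

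We write $H_t$ for the HSIC of $(X_t,Y)$, $M_t=\mathbb E|X_t|^2$ for the second moment, and $h_t=h(X_t\mid Y)$ for the conditional differential entropy.

### 2.3 Markov label kernels

Our main result uses the contraction property of Beurling and Deny (1959).

**Condition (M).** The labels lie in a metric space and $P$ is concentrated on a compact set. On the support $\mathcal Y$ of $P$, the map $y\mapsto\psi_y$ is continuous and injective. For every $u\in\mathcal H_l$ and every 1-Lipschitz $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$, we have $\theta\circ u\in\mathcal H_l$ and $\|\theta\circ u\|\le\|u\|$.

Condition (M) holds in two standard cases.

- The label takes finitely many values, with arbitrary probabilities, and $l(y,y')=1_{y=y'}$. Here $\|u\|^2=\sum_yu(y)^2$.
- The label is real and bounded, with an arbitrary law, and $l(y,y')=e^{-|y-y'|/\sigma}$. Here $\|u\|^2=\frac1{2\sigma}\int u^2+\frac\sigma2\int u'^2$.

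For a binary label, every kernel that distinguishes the two values gives the same flow as the delta kernel, up to a constant change of speed.

## 3 Convergence of sensitivity descent

### 3.1 The flow removes the dependence

**Theorem 1.** *Fix $d\ge1$, $K\ge1$, $P$ and $l$. Let $X_t$ solve (2) with $M_0\le K$ and $h_0\ge-K$.*

*(a) The entropy $h_t$ is nondecreasing, and $H_t\le C\,t^{-d/(d+2)}$ with $C$ depending only on $d$ and $K$.*

*(b) Assume (M). As $t\to\infty$,*
$$H_t\,M_t^{d/2}\to0\qquad\text{and}\qquad t^{d/(d+2)}H_t\to0 .$$
*Moreover, let $\zeta$ be any random vector that has a density and is independent of $(X_0,Y)$. Then for every $\varphi\in L^1(P)$,*
$$\mathbb E\,\big|\,\mathbb E[\varphi(Y)\mid X_t+\zeta]-\mathbb E\varphi(Y)\,\big|\to0 .\tag{3}$$
*All three limits are uniform over the initial conditions allowed above.*

The noise $\zeta$ plays no part in the dynamics. It fixes the precision at which $X_t$ is observed, and it can be arbitrarily small. Letting it shrink in (3) gives a form without noise: $\mathrm{Cov}(u(X_t),\varphi(Y))\to0$ uniformly over all 1-Lipschitz $u$ with $|u|\le1$.

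For a categorical label, (3) says that the mutual information between $Y$ and $X_t+\zeta$ tends to zero. Equivalently, the noisy class distributions merge in total variation. Since $h_t$ never decreases, this is not achieved by collapsing the data.

Part (a) also shows that the sensitivity map is faithful. If $\mathbb E|X|^2<\infty$, $h(X\mid Y)>-\infty$ and $S(X,Y)=0$ almost surely, then the flow is stationary, so $H=0$.

### 3.2 Finite samples

We treat two settings together.

- Only the $x_i$ move and $l$ is as in Section 2. Then $\mathbf Z=(x_i)_{i\le n}$.
- Both variables move and both kernels are Gaussian with unit bandwidth. Then $\mathbf Z=(x_i,y_i)_{i\le n}$, and $d$ stands for $d_x+d_y$.

In both settings, sensitivity descent is the iteration
$$\mathbf Z_{m+1}=\mathbf Z_m-\eta\,n\,\nabla F(\mathbf Z_m).\tag{4}$$

**Theorem 2.** *(a) At every stationary point of $F$, the matrix $n\nabla^2F$ has an eigenvalue at most $-2(F-1/n)$. In particular, every local minimum has $F\le1/n$.*

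*(b) Let $\mathbf Z\in\mathbb R^{n\times d}$ be arbitrary. Obtain $\mathbf Z_0$ by adding independent $\mathcal N(0,s^2)$ variables to its entries, where $0<s\le1$. Let $0<\eta\le1/40$, and put*
$$B=1+\frac{\|\mathbf Z\|_F^2}{nd}+2\log\frac1s,\qquad\delta=(1-23\eta)\,d .$$
*Then for every $T\ge1$,*
$$\mathbb E\,F(\mathbf Z_T)\le\frac2n+\Big(\frac{10B}{\eta T}\Big)^{\delta/(\delta+2)} .\tag{5}$$

Thus $10B\,n^{1+2/\delta}/\eta$ steps suffice to reach $3/n$. The step size does not depend on $n$ or $d$, and the size of the perturbation enters only through its logarithm.

### 3.3 New examples

When only the $x_i$ move, step $m$ of (4) applies the map $x\mapsto x-\eta\hat S_m(x,y)$, where $\hat S_m$ is the field (1) of the current empirical law. This map is defined for every $(x,y)$, so it can be applied to new labeled examples.

**Corollary 3.** *There is an absolute constant $c_0>0$ with the following property. Under the hypotheses of Theorem 1(b), draw a training sample of $n$ independent copies of $(X_0,Y)$. Run (4) on its features, without perturbation, with $\eta=n^{-1/2}$ for $\lfloor c_0\sqrt n\log n\rfloor$ steps. Let $\hat X$ be the result of applying the same maps to a new pair $(X_0,Y)$. Then for every bounded measurable $\varphi$ and every independent noise $\zeta$ with a density,*
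$$\mathbb E\,\big|\,\mathbb E[\varphi(Y)\mid\hat X+\zeta,\ \text{training sample}]-\mathbb E\varphi(Y)\,\big|\to0\qquad(n\to\infty).$$

## 4 Examples

### 4.1 A blind map and a diluting flow

The entropy hypothesis cannot be dropped. Take two equally likely classes with the delta kernel. Let them be uniform on two centered circles of radius $r$ lying in orthogonal planes of $\mathbb R^4$. Then
$$H(r)=\tfrac14e^{-r^2}\big(I_0(r^2)-1\big),$$
where $I_0$ is the modified Bessel function. By symmetry the field is radial, and (2) reduces to $\dot r=-H'(r)$.

The function $H$ is positive, vanishes at $0$ and at $\infty$, and is strictly decreasing for large $r$. At its maximum, the sensitivity of every example is zero, although $Y$ is a function of $X$. From a large initial radius, $r_t\to\infty$ and $H_t\to0$, while the label can be read from $X_t+\zeta$ with error probability tending to zero.

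The perturbation in Theorem 2 is needed for the same reason. Replace the circles by regular pentagons and repeat each point equally often. Then $F(0)=0$ and $F(r)$ tends to $1/20$ from above. Hence there are stationary points with $F>1/20$ for arbitrarily large $n$.

### 4.2 The level $1/n$

The order of the first term in (5) cannot be improved. Take balanced binary labels with the delta kernel, and dilate $n$ distinct points by a factor $r\to\infty$. Then $B=O(r^2)$ and $F\to1/(2n)$. The gradient is $O(e^{-cr^2})$, so $F$ stays near $1/(2n)$ for a number of steps exponential in $B$.

### 4.3 Other label kernels

Our proof of Theorem 1(b) needs a condition on $l$. Let $Y$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and let $l$ be Gaussian. Then $\|\psi_y\|$ is constant, and
$$f(x)=(1-|x|^2)_+\,\psi_{x/|x|}$$
is a nonzero profile in the sense of Appendix A.3, with $c=2\|\psi_y\|^2$. We do not know whether a flow of finite entropy can approach a nonzero profile.

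For such kernels one can change the field. Integrating the sensitivity maps over all feature bandwidths $\sigma\ge1$ against $d\sigma/\sigma$ replaces $\nabla k(x)$ in (1) by $-x(1-k(x))/|x|^2$. Along the resulting flow, $M_t'=-2H_t$. So $M_t$ is bounded, and $H_t\to0$ because it is integrable and Lipschitz in time. By (13) and the argument following it, (3) then holds for each square-integrable $X_0$, provided $\mathcal H_l$ is dense in $L^1(P)$.

## 5 Conclusions

For features with finite second moment and finite conditional entropy, the sensitivity map sees all the dependence that HSIC measures, and descending it drives HSIC to zero. Under Condition (M), it does so by making the features asymptotically independent of the label. On finite samples, no local minimum lies above the order of HSIC under independence.

Three questions remain open. The proof of (3) uses compactness and gives no explicit rate. We have not shown that the law of $X_t$ itself converges. We also do not know whether (3) holds for the fixed-bandwidth flow with a Gaussian kernel on continuous labels.

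## A Proof of Theorem 1

We first recall the classical result that lets us pass between scales of smoothing. Let $\gamma_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2\mathbf I/2)$, and let $\gamma=\gamma_1$.

**Theorem** (Wiener; see Rudin, 1991, Chapter 9). *If a function in $L^1(\mathbb R^d)$ has a nowhere vanishing Fourier transform, its translates span a dense subspace of $L^1(\mathbb R^d)$.*

Consequently, for signed measures $m_j$ with bounded total variation,
$$\|\gamma*m_j\|_1\to0\quad\Longrightarrow\quad\|\omega*m_j\|_1\to0\ \text{ for every }\omega\in L^1.\tag{W}$$

Let $\mathcal G$ be the closed span of the vectors $\psi_y$, with $y\in\mathcal Y$ when (M) is assumed. For a $\mathcal G$-valued function $f$, we write $\langle\nabla f,\psi_y\rangle$ for the vector with entries $\langle\partial_if,\psi_y\rangle$. In A.1 and A.2, $C$ denotes constants depending only on $d$ and $K$.

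### A.1 Entropy and spread: proof of part (a)

Put
$$v(x)=\mathbb E[\psi_Y\,\gamma(x-X)],\qquad R=-\mathbb E\big[\langle\psi_Y,\psi_{Y'}\rangle\,\Delta k(X-X')\big].$$
Since $k=(2\pi)^{d/2}\gamma*\gamma$,
$$H=(2\pi)^{d/2}\|v\|_2^2,\qquad R=(2\pi)^{d/2}\|\nabla v\|_2^2,\qquad S(x,y)=2(2\pi)^{d/2}\langle\nabla(\gamma*v)(x),\psi_y\rangle.\tag{6}$$

We abbreviate $S(X,Y)$ to $S$. By (1), $\mathbb E\,\mathrm{div}_xS=-2R$. Symmetrizing in $X,X'$ and using $x\cdot\nabla k=-\Delta k-dk$ gives $\mathbb E[X\cdot S]=R-dH$. Along the flow, therefore,
$$H'=-\mathbb E|S|^2,\qquad M'=2(dH-R),\qquad h'=2R\ge0.\tag{7}$$
The last identity is Liouville's formula for the Jacobian, applied for each value of the label.

Gaussians maximize entropy at a given second moment, so $h\le\frac d2\log(2\pi eM/d)$. This gives
$$M_t\ge1/C,\qquad\int_0^\infty\frac RM\,dt\le\frac{\pi e}{d}\int_0^\infty h'e^{-2h/d}\,dt\le C.\tag{8}$$

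Now let $J=HM^{d/2}$. It is the analogue of the dilation-invariant functional of Carrillo and Toscani (2014) for the porous medium equation, and we complete a square as they do. We may assume $H>0$, since otherwise the flow is stationary. Define
$$D=\mathbb E\,\Big|\frac{\sqrt M}{H}\,S+\frac{d}{\sqrt M}\,X\Big|^2=\frac{M\,\mathbb E|S|^2}{H^2}+\frac{2dR}{H}-d^2 .$$
Then (7) gives
$$(\log J)'=-\frac HM\,D+d\,\frac RM.\tag{9}$$
By (8), $J_t\le CJ_s$ for $s\le t$. In particular $J_t\le C$.

Finally, $(h+M)'=2dH$ and $H$ is nonincreasing. Hence $2d\,tH_t\le h_t+M_t-h_0\le CM_t$. Since $M_t=(J_t/H_t)^{2/d}$,
$$t\,H_t^{1+2/d}\le C\,J_t^{2/d}.\tag{10}$$
This proves part (a). ∎

### A.2 Persistent dependence forces self-similar expansion

**Lemma 4.** *Suppose that $J_t$ does not tend to zero uniformly over the allowed initial conditions. Then there are $c>0$, $\varepsilon_j\to0$ and random pairs $(\xi_j,Y)$ with $Y\sim P$ and $\mathbb E|\xi_j|^2=1$, such that*
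$$v_j(x)=\mathbb E[\psi_Y\,\gamma_{\varepsilon_j}(x-\xi_j)],\qquad f_j=\gamma_{\varepsilon_j}*v_j$$
*satisfy*
$$\|v_j\|_2^2\to\frac{2c}d,\qquad\sup_j\|\nabla v_j\|_2<\infty,\qquad\mathbb E\big|\langle\nabla f_j(\xi_j),\psi_Y\rangle+c\,\xi_j\big|^2\to0.\tag{11}$$

*Proof.* There are $\alpha>0$ and a sequence of solutions and times $T\to\infty$ with $J_T\ge\alpha$. On $[0,T]$ we then have $\alpha/C\le J\le C$. By part (a), $M_T\to\infty$.

Introduce the clock $\tau_t=\int_0^tH/M$. By (7) and (8), $|\log M_t-2d\,\tau_t|\le C$, so $\tau_T\to\infty$. Put $Q=RM/H$. By (7), (8) and (9),
$$\int_0^{\tau_T}D\,d\tau\le C+\log\frac1\alpha,\qquad\int_0^{\tau_T}Q\,d\tau=\frac{h_T-h_0}2\le\frac{d^2}2\,\tau_T+C.$$
So the average of $Q+\tau_TD$ over $\tau\in[\tau_T/2,\tau_T]$ stays bounded. For each solution, choose a time in this interval at which the quantity is at most its average. Along these times, $Q$ is bounded, $D\to0$ and $M\to\infty$.

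At these times set $\varepsilon_j=M^{-1/2}$ and $\xi_j=\varepsilon_jX$. Rescaling (6) gives
$$\|v_j\|_2^2=(2\pi)^{-d/2}J,\qquad\|\nabla v_j\|_2^2=Q\,\|v_j\|_2^2,\qquad\langle\nabla f_j(\xi_j),\psi_Y\rangle=\frac{\|v_j\|_2^2}{2}\cdot\frac{\sqrt M}{H}\,S.$$
Passing to a subsequence along which $J$ converges yields (11). ∎

### A.3 The limiting profile

From now on we assume (M). Write $P\varphi=\int\varphi\,dP$. Let $\mathcal D$ be the space of functions on $\mathcal Y$ of the form
$$\varphi(y)=P\varphi+\langle w_\varphi,\psi_y\rangle,\qquad w_\varphi\in\mathcal G .$$
The vector $w_\varphi$ is unique. Put $\mathcal E(\varphi,\varphi')=\langle w_\varphi,w_{\varphi'}\rangle$ and $\mathcal E(\varphi)=\mathcal E(\varphi,\varphi)$.

On $\mathcal Y$ we have $\varphi=w_\varphi+a$ for a constant $a$. Apply (M) with $\theta(t)=|t+a|-|a|$, and project onto $\mathcal G$. This shows that $|\varphi|\in\mathcal D$ and $\mathcal E(|\varphi|)\le\mathcal E(\varphi)$. Equivalently $\mathcal E(\varphi_+,\varphi_-)\le0$, and hence
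$$\mathcal E(\varphi_+)\le\mathcal E(\varphi,\varphi_+),\qquad\mathcal E(\varphi_+)\le\mathcal E(\varphi).\tag{E}$$
Thus $\mathcal D$ is a vector lattice that contains the constants and separates points. By the Stone–Weierstrass theorem it is dense in $C(\mathcal Y)$.

The metric $\|\psi_y-\psi_{y'}\|$ induces the topology of $\mathcal Y$. A *basic ball* is an open ball in this metric with rational radius and center in a fixed countable dense set.

**Definition.** A *profile* with constant $c>0$ is a function $f\in(L^1\cap W^{1,2})(\mathbb R^d;\mathcal G)$ with $\int f=0$ and the following property. For almost every $x$ there is a finite measure $r_x\ge0$ on $\mathcal Y$ such that
$$f(x)=\int\psi_y\,dr_x(y),\qquad\langle\nabla f(x),\psi_y\rangle=-c\,x\quad\text{for all }y\in\operatorname{supp}r_x .$$

**Lemma 5.** *A subsequence of the functions $v_j$ in Lemma 4 converges in $L^2$ to a profile.*

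The difficulty is that (11) controls $\nabla f_j$ only at the positions of the examples. These may cluster below the scale $\varepsilon_j$, and $\nabla f_j$ may oscillate at that scale. Step 2 uses (W) to show that the clustering cancels between labels.

*Proof.* **Step 1: compactness.** The second moment bound gives $\int_{|x|>a}\|v_j\|=O(a^{-2})$, uniformly in $j$. For a finite-rank orthogonal projection $\Pi$ on $\mathcal G$,
$$\|v_j-\Pi v_j\|_1\le\sup_y\|\psi_y-\Pi\psi_y\|.$$
This can be made arbitrarily small because $\{\psi_y\}$ is compact. Rellich's theorem applied to $\Pi v_j$ now shows that $(v_j)$ is relatively compact in $L^1$. By the Sobolev inequality it is also bounded in $L^p$ for some $p>2$.

Along a subsequence, therefore, $v_j\to f$ in $L^1$, in $L^2$ and almost everywhere. We have $f\in W^{1,2}$, and $\int f=0$ because $\int v_j=\mathbb E\psi_Y=0$. We may also assume that $\nabla f_j\rightharpoonup\nabla f$ and $\|\nabla f_j\|\rightharpoonup N$ weakly in $L^2$, for some function $N$.

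We have $v_j(x)=\int\psi_y\,d\mu_{j,x}(y)$ with $\mu_{j,x}(dy)=\mathbb E[\gamma_{\varepsilon_j}(x-\xi_j);\,Y\in dy]$. The total mass of $\mu_{j,x}$ integrates to one in $x$, so by Fatou's lemma its lower limit is finite for almost every $x$. Taking a weak limit point gives $f(x)=\int\psi_y\,d\mu_x$ for a finite measure $\mu_x\ge0$.

Let $r_x=\mu_x-\beta P$, where $\beta\ge0$ is the largest number for which this measure is nonnegative. Since $\int\psi_y\,dP=0$, the measure $r_x$ also represents $f(x)$.

**Step 2: the gradient.** Let $U$ be a basic ball with center $y_U$ and radius $\varrho$. Let $w\in\mathcal G$ satisfy $\langle w,\psi_y\rangle\le0$ for all $y\notin U$, and put $u=\langle f,w\rangle$. We claim that
$$\big|\langle\nabla f(x),\psi_{y_U}\rangle+cx\big|\le\varrho\,N(x)\quad\text{almost everywhere on }\{u>0\}.\tag{$*$}$$

The signed measures $m_j=\mathbb E[\langle w,\psi_Y\rangle\delta_{\xi_j}]-u\,dx$ have bounded total variation, and $\|\gamma_{\varepsilon_j}*m_j\|_1\to0$. After dilation by $1/\varepsilon_j$, (W) gives $\|\gamma_{a\varepsilon_j}*m_j\|_1\to0$ for every fixed $a>0$.

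Suppose that $|g_j|\le1$ and that $\varepsilon_j\mathrm{Lip}(g_j)$ is bounded. Then $\|g_j-\gamma_{a\varepsilon_j}*g_j\|_\infty=O(a)$. Letting $j\to\infty$ and then $a\to0$, we obtain $\int g_j\,dm_j\to0$.

For $L\ge1$ define
$$\rho_j(x)=\inf_{y\in U}\big|\langle\nabla f_j(x),\psi_y\rangle+cx\big|,\qquad\tilde\rho_j(x)=\min\Big\{1,\ \inf_z\Big(\rho_j(z)+\frac{L|x-z|}{\varepsilon_j}\Big)\Big\}.$$
Then $0\le\tilde\rho_j\le\rho_j$ and $\varepsilon_j\mathrm{Lip}(\tilde\rho_j)\le L$. For any Lipschitz $\chi:\mathbb R^d\to[0,1]$, the sign condition on $w$ and (11) give
$$\mathbb E\big[\langle w,\psi_Y\rangle\,(\chi\tilde\rho_j)(\xi_j)\big]\le2\|w\|\,\mathbb E\big[1_{Y\in U}\,\rho_j(\xi_j)\big]\to0.$$
Taking $g_j=\chi\tilde\rho_j$, we find $\limsup_j\int\chi\tilde\rho_j\,u\le0$. Approximating $1_{\{u>0\}}$ by $\chi$ in $L^1(|u|\,dx)$ yields $\int\tilde\rho_j\,u_+\to0$.

Only points with $|z-x|\le\varepsilon_j/L$ matter in the definition of $\tilde\rho_j$. Since $\nabla f_j=\gamma_{\varepsilon_j}*\nabla v_j$,
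$$\min(\rho_j,1)\le\tilde\rho_j+2\,\omega_j*\|\nabla v_j\|+\frac{c\,\varepsilon_j}L,\qquad\omega_j(x)=\sup_{|a|\le\varepsilon_j/L}|\gamma_{\varepsilon_j}(x+a)-\gamma_{\varepsilon_j}(x)|.$$
Here $\|\omega_j\|_1=O(1/L)$. By the inequalities of Young and Cauchy–Schwarz, $\limsup_j\int\min(\rho_j,1)\,u_+=O(1/L)$. As $L$ is arbitrary, this limit is zero.

So $\rho_j\to0$ in measure on each bounded measurable $V\subset\{u>0\}$. The sequence is bounded in $L^2(V)$, so it also tends to zero in $L^1(V)$. By weak lower semicontinuity,
$$\int_V\big|\langle\nabla f,\psi_{y_U}\rangle+cx\big|\le\liminf_j\int_V\big(\rho_j+\varrho\|\nabla f_j\|\big)=\varrho\int_VN.$$
This proves $(*)$.

**Step 3: the support of $r_x$.** For each basic ball, apply $(*)$ to a countable dense set of the allowed vectors $w$. Outside a single null set, $(*)$ then holds for all $U$ and all allowed $w$, because the condition $\langle f(x),w\rangle>0$ is open in $w$.

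Fix such an $x$, a point $y\in\operatorname{supp}r_x$ and a basic ball $U\ni y$. Since $\mathcal D$ is a dense lattice, there is $\varphi_1\ge0$ in $\mathcal D$ that vanishes off $U$, is positive at $y$, and has $P\varphi_1=1$. Then $\beta_1=\int\varphi_1\,dr_x>0$.

By the maximality of $\beta$, the measure $r_x-\beta_1P$ is not nonnegative. So there is $\varphi_2\ge0$ in $\mathcal D$ with $P\varphi_2=1$ and $\int\varphi_2\,dr_x<\beta_1$.

The vector $w=w_{\varphi_1-\varphi_2}$ is allowed for $U$, and $\langle f(x),w\rangle>0$. Hence $(*)$ applies at $x$. Shrinking $U$ to $y$ gives $\langle\nabla f(x),\psi_y\rangle=-cx$. ∎

### A.4 There are no nonzero profiles

**Lemma 6.** *Under (M), every profile is zero.*

*Proof.* Put $G(x,y)=\langle f(x),\psi_y\rangle$ and $G^*(x)=\max_yG(x,y)$. The function $G(x,\cdot)$ is continuous with mean zero, and $P$ has full support. Thus $G^*(x)>0$ exactly when $f(x)\ne0$. We will find one label that attains the maximum for all $x$.

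The gradient of a Sobolev function vanishes almost everywhere on its zero set. For a finite union $O$ of basic balls, let $\Pi_O$ be the projection of $\mathcal G$ onto $\{\psi_y:y\in O\}^\perp$. There are countably many such $O$. So for almost every $x$ and all $O$,
$$\Pi_Of(x)=0\quad\Longrightarrow\quad\Pi_O\nabla f(x)=0 .$$
Fix such an $x\ne0$ at which the profile property holds and $f(x)\ne0$. Let $A=\operatorname{supp}r_x$, which is nonempty. Let $\mathcal D_A$ be the space of functions in $\mathcal D$ that vanish on $A$. For a unit vector $\mathbf e$, put
$$b_{\mathbf e}(y)=\langle\partial_{\mathbf e}f(x),\psi_y\rangle+c\,x\cdot\mathbf e .$$
Then $b_{\mathbf e}\in\mathcal D_A$, $Pb_{\mathbf e}=c\,x\cdot\mathbf e$ and $\mathcal E(b_{\mathbf e})=\|\partial_{\mathbf e}f(x)\|^2$.

**Step 1: $\mathcal E(b_{\mathbf e},\varphi)=0$ for all $\varphi\in\mathcal D_A$ with $P\varphi=0$.** Suppose first that $\varphi$ vanishes near $A$. Then it vanishes on some $O\supset A$, so $w_\varphi=\Pi_Ow_\varphi$. Also $\Pi_Of(x)=0$, and the claim follows.

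For general $\varphi\ne0$, the functions $\varphi_a=(\varphi-a)_+-(-\varphi-a)_+$ vanish near $A$. As $a\downarrow0$ they converge uniformly to $\varphi$, and their energies are bounded by (E). Hence $w_{\varphi_a}\rightharpoonup w_\varphi$. Choose a multiple $\varphi_*$ of $(|\varphi|-\frac12\|\varphi\|_\infty)_+$ with $P\varphi_*=1$. Apply the first case to $\varphi_a-(P\varphi_a)\varphi_*$ and let $a\downarrow0$.

**Step 2: radial symmetry.** If $\mathbf e\perp x$, Step 1 with $\varphi=b_{\mathbf e}$ gives $\partial_{\mathbf e}f(x)=0$. Also $\nabla f=0$ almost everywhere on $\{f=0\}$. So $f$ is radial when $d\ge2$.

**Step 3: a maximum principle.** Take $\mathbf e=x/|x|$ and $b=b_{\mathbf e}$. Put $\lambda=\mathcal E(b)/(c|x|)$ and $m=r_x(\mathcal Y)$, so that $m\ge\|f(x)\|/2$. For every $\varphi\in\mathcal D_A$,
$$\mathcal E(b,\varphi)=\lambda\,P\varphi,\qquad\mathcal E(G(x,\cdot),\varphi)=\int(\varphi-P\varphi)\,dr_x=-m\,P\varphi .$$
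The first identity is Step 1 applied to $\varphi-(P\varphi/Pb)\,b$.

Suppose that $q\in\mathcal D$ satisfies $q\le0$ on $A$ and $\mathcal E(q,q_+)\le0$. By (E), $q_+$ is constant. It vanishes on $A$, so $q\le0$ everywhere. By the two identities above, this applies to $q=-b$ and to $q=mb-\lambda\,(G^*(x)-G(x,\cdot))$. Therefore, for every $y$,
$$0\le b(y)\le\frac{2\|\nabla f(x)\|^2}{c\,|x|\,\|f(x)\|}\,\big(G^*(x)-G(x,y)\big).\tag{12}$$

**Step 4: the maximizer does not change along a ray.** Suppose $f\ne0$, and restrict it to a ray $x=s\mathbf e$, $s>0$, on which it is not zero. By Step 2, or directly if $d=1$, this restriction is in $W^{1,2}_{\rm loc}(0,\infty)$. Inequality (12) holds for almost every $s$ at which $f\ne0$.

Let $(s_0,s_1)$ be a component of $\{f\neq0\}$ on the ray. Put $\Phi(s,y)=G(s\mathbf e,y)+cs^2/2$ and $\Phi^*=\max_y\Phi$. Then $\partial_s\Phi=b$, and $\Phi^*$ is locally absolutely continuous. For almost every $s$, the derivative of $\Phi^*$ equals $b(y)$ at a maximizer $y$, which is zero by (12).

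So $\Phi^*$ is a constant $a$ on $(s_0,s_1)$, and $G^*=a-cs^2/2$ there. This function is positive and decreasing, so it cannot tend to zero at $s_0$. Hence $s_0=0$, and there is only one component.

Choose $s^*\in(0,s_1)$ and a maximizer $y^*$ at $s^*$. The function $z(s)=a-\Phi(s,y^*)$ is nonnegative and vanishes at $s^*$. By (12), $|z'|$ is at most $z$ times a locally integrable function. Grönwall's lemma gives $z=0$ on $(0,s_1)$. So $G(\cdot,y^*)=G^*$ on the whole ray.

**Step 5: conclusion.** For $d\ge2$, radial symmetry gives $G(\cdot,y^*)=G^*$ almost everywhere. For $d=1$, $f$ is continuous, so $G(0,y^*)=G^*(0)=a>0$. On the component of the opposite ray, $\Phi^*$ again equals $a$, and $\Phi(\cdot,y^*)$ is nondecreasing by (12). Hence $y^*$ is a maximizer there too. In all dimensions,
$$0=\Big\langle\int f,\psi_{y^*}\Big\rangle=\int G^*>0,$$
a contradiction. ∎

### A.5 Proof of part (b)

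If $J_t$ did not tend to zero uniformly, Lemmas 4 and 5 would give a profile with $\|f\|_2^2=2c/d>0$. This contradicts Lemma 6. So $J_t\to0$ uniformly, and (10) gives $t^{d/(d+2)}H_t\to0$.

Let $v_t$ be the function $v$ of A.1 at time $t$. Use Cauchy–Schwarz on $\{|x|\le a\}$ and Chebyshev's inequality outside this ball:
$$\|v_t\|_1\le C_d\,a^{d/2}\sqrt{H_t}+\frac{2M_t+d}{a^2}.\tag{13}$$
With $a=L\sqrt{M_t}$ and (8), the right-hand side is at most $C(L^{d/2}\sqrt{J_t}+L^{-2})$. Hence $\|v_t\|_1\to0$ uniformly.

For $\varphi\in\mathcal D$, let $m_t=\mathbb E[(\varphi(Y)-P\varphi)\,\delta_{X_t}]$. Then $\gamma*m_t=\langle v_t,w_\varphi\rangle\to0$ in $L^1$. If $\zeta$ has density $\omega$, the left-hand side of (3) equals $\|\omega*m_t\|_1$. By (W) it tends to zero along every sequence of allowed solutions and times $t\to\infty$, and hence uniformly.

The left-hand side of (3) is 2-Lipschitz in $\varphi\in L^1(P)$, and $\mathcal D$ is dense in that space. This proves (3). ∎

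## B Proofs for finite samples

### B.1 Proof of Theorem 2(a)

Write $F=\sum_{ij}A_{ij}k(x_i-x_j)$ with $\mathbf A=n^{-2}\mathbf H\mathbf K_y\mathbf H$, so that $\mathrm{Tr}\,\mathbf A\le1/n$. The diagonal terms of the sum do not depend on the $x_i$. Applying $\Delta k+x\cdot\nabla k=-d_xk$ to the other terms gives
$$\tfrac12\Delta_{\mathbf X}F+\mathbf X\cdot\nabla_{\mathbf X}F=-d_x\,(F-\mathrm{Tr}\,\mathbf A).$$
When the $y_i$ move, add the analogous identity for them. In both settings,
$$\tfrac12\Delta F+\mathbf Z\cdot\nabla F\le-d\,(F-1/n).\tag{14}$$
At a stationary point, the mean of the $nd$ eigenvalues of $n\nabla^2F$ is therefore at most $-2(F-1/n)$. ∎

### B.2 Proof of Theorem 2(b)

**Lemma 7.** *In both settings, $\|n\nabla^2F\|_{\rm op}\le13$ and $\|n\nabla^2F\|_F^2\le16d+32\,dnF$.*

*Proof.* Let $\phi$ be the Gaussian feature map. By Bochner's representation, $D\phi(x)$ is an isometry. For a symmetric matrix $\mathbf B$, it also gives
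$$\Big\|\sum_{pq}B_{pq}\,\partial_p\partial_q\phi\Big\|^2=(\mathrm{Tr}\,\mathbf B)^2+2\|\mathbf B\|_F^2 .$$
Let $\hat\psi_i$ be the empirically centered label features. They satisfy $\|\hat\psi_i\|\le2$ and $\sum_i\|\hat\psi_i\|^2\le n$. We have $F=\|\mathcal C\|^2\le1$, where $\mathcal C=\frac1n\sum_i\phi(x_i)\otimes\hat\psi_i$. Thus
$$n\nabla^2F=2n\,D\mathcal C^*D\mathcal C+2n\,\langle\mathcal C,D^2\mathcal C\rangle .$$

A displacement $\mathbf a$ of the $x_i$ changes $\mathcal C$ at rate at most $|\mathbf a|/\sqrt n$, and likewise for the $y_i$. So the first matrix is positive semidefinite with norm at most $4$. Its trace is at most $2d$, so its squared Frobenius norm is at most $8d$.

The $xx$ part of the second matrix is block diagonal, with blocks $2\langle\mathcal C,D^2\phi(x_i)\otimes\hat\psi_i\rangle$. Its norm is at most $4\sqrt3$. Its squared Frobenius norm is at most $4(d_x+2)nF\le12\,d_xnF$.

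When the $y_i$ move, the $yy$ part obeys the corresponding bounds. The $xy$ part has blocks $2\mathbf H_{ij}\,D\phi(x_i)^*\,\mathcal C\,D\phi(y_j)$. Since $\mathbf H$ is an orthogonal projection, this part has norm at most $2$ and squared Frobenius norm at most $4nF$. It occurs twice, and only when $d\ge2$.

The second matrix therefore has norm at most $4\sqrt3+2$ and squared Frobenius norm at most $16\,dnF$. The lemma follows. ∎

We now follow the entropy of the whole configuration, an idea used for Stein variational gradient descent by Banerjee et al. (2024). Put
$$h_m=\tfrac1n\,h(\mathbf Z_m),\qquad M_m=\tfrac1n\,\mathbb E\|\mathbf Z_m\|_F^2,\qquad u_m=\mathbb EF(\mathbf Z_m)-\tfrac2n .$$

**One step.** Lemma 7 and Taylor's formula give, with $\eta'=\eta/(1-7\eta)$,
$$\tfrac1n\,\mathbb E\|\mathbf Z_{m+1}-\mathbf Z_m\|_F^2\le\eta'(u_m-u_{m+1}).\tag{15}$$
So $u_m$ is nonincreasing, and we may assume $0<u_T\le\dots\le u_0\le1$.

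Since $13\eta<1/2$, the update (4) is a diffeomorphism. The bound $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$ and Lemma 7 give
$$h_{m+1}-h_m\ge-\eta\,\mathbb E\Delta F-\eta^2\big(16d/n+32d\,\mathbb EF\big).$$
Also $M_{m+1}-M_m\ge-2\eta\,\mathbb E[\mathbf Z_m\cdot\nabla F]$. Add these inequalities, and use (14) and $1+8\eta\le2(1-16\eta)$:
$$(h+M)_{m+1}-(h+M)_m\ge\kappa\,u_m,\qquad\kappa=2\eta d(1-16\eta)\in[1.2\,\eta d,\ d/20].\tag{16}$$

**Summing over steps.** Define $\ell_0=\sqrt{dB}$ and $\ell_{m+1}=\ell_m+\sqrt{\eta'(u_m-u_{m+1})}$. We have $M_0\le\ell_0^2$, and (15) gives $\sqrt{M_m}\le\sqrt{M_0}+\ell_m-\ell_0$. Hence
$$M_m-M_0\le\ell_m^2-\ell_0^2,\qquad h_m-h_0\le d\log\frac{\ell_m}{\ell_0}+\frac d2\log\frac B{s^2},$$
where the second bound uses the maximal entropy of Gaussians. The definition of $B$ ensures that $\kappa+\frac d2\log(B/s^2)\le\ell_0^2$. Summing (16), we obtain
$$\kappa\sum_{i\le m}u_i\le\Psi(\ell_m),\qquad\Psi(\ell)=\ell^2+d\log(\ell/\ell_0)\le\tfrac32\,\ell^2.\tag{17}$$

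**Bounding the spread.** Let $\Lambda=\log(\ell_T/\ell_0)$. The weights $\ell_m^{-2}$ are nonincreasing, so (17) and summation by parts give
$$\kappa\sum_{m<T}\frac{u_m}{\ell_m^2}\le\frac{\Psi(\ell_0)}{\ell_0^2}+\int_{\ell_0}^{\ell_T}\frac{\Psi'(\ell)}{\ell^2}\,d\ell\le2(1+\Lambda).$$
By Cauchy–Schwarz and $2\eta'/\kappa\le1/\delta$,
$$\Lambda^2\le\Big(\sum_{m<T}\frac{\ell_{m+1}-\ell_m}{\ell_m}\Big)^2\le\eta'\sum_{m<T}\frac{u_m}{\ell_m^2}\ \sum_{m<T}\frac{u_m-u_{m+1}}{u_m}\le\frac{1+\Lambda}{\delta}\,\log\frac1{u_T}.$$
Therefore $\Lambda\le1+\delta^{-1}\log(1/u_T)$. Returning to (17),
$$1.2\,\eta d\,T\,u_T\le\tfrac32\,\ell_T^2\le\tfrac32\,e^2\,dB\,u_T^{-2/\delta}.$$
So $u_T^{1+2/\delta}\le10B/(\eta T)$, which is (5). ∎

### B.3 Proof of Corollary 3

Give the new pair the index $0$. Let $x_i^m$ be the discrete iterates, and let $\bar x_i(t)$ follow the population flow from the same starting points. The pairs $(\bar x_i(t),y_i)$, $0\le i\le n$, are independent copies of $(X_t,Y)$. Put $E_m=\max_i\|x_i^m-\bar x_i(m\eta)\|_{L^2}$.

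Compare the empirical field at $x_i^m$ with the population field at $\bar x_i(m\eta)$. Since $\nabla k$ is bounded and Lipschitz, replacing the iterates by the $\bar x_j$ costs $O(E_m)$ in $L^2$. Replacing the empirical centering and the empirical average by expectations costs $O(n^{-1/2})$. The paths $\bar x_i$ have bounded acceleration. Thus, with an absolute constant $C$,
$$E_{m+1}\le(1+C\eta)E_m+C\eta\,(n^{-1/2}+\eta).$$
With $\eta=n^{-1/2}$ this gives $E_m\le2e^{Cm\eta}n^{-1/2}$.

Take $c_0=1/(4C)$. The final time $t_n=m\eta$ tends to infinity, while $\|\hat X-X_{t_n}\|_{L^2}\le2n^{-1/4}$. Let $\omega$ be the density of $\zeta$. The quantity in the corollary differs from the left-hand side of (3) at time $t_n$ by at most
$$2\|\varphi\|_\infty\,\mathbb E\,\|\omega(\cdot-\hat X)-\omega(\cdot-X_{t_n})\|_1 .$$
This tends to zero by continuity of translation in $L^1$. Theorem 1(b) completes the proof. ∎
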